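# OPTIMAL VALUE FUNCTIONS OF STABLE QUADRATIC PROGRAMS CANNOT BE RECOGNIZED ON SETS OF BOUNDED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a linearly constrained quadratic program stable if it has a Slater point and its quadratic form is positive on all nonzero recession directions. For every $d\ge1$ we construct a Lipschitz, piecewise rational function of $2d+2$ parameters with two properties. On each semialgebraic set of dimension at most $d$, it equals the optimal value of a stable linear program with affine data. On one set of dimension $d+1$, it is not the optimal value of any stable, possibly indefinite, quadratic program with polynomial data. In particular, for four parameters, piecewise rationality and directional differentiability do not characterize these optimal value functions, even if the latter is required of all iterated difference quotients.

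*Key words and phrases.* Indefinite quadratic programming, optimal value function, directional derivative, matrix game, semialgebraic set.

## 1. Introduction

Formulas for the rate of change of an optimal value go back to H. D. Mills [11], who treated matrix games and linear programs in 1956. We ask how much of the structure of an optimal value function such results can express.

For a symmetric matrix $D$ and data $\omega=(D,A,c,b)$, let $\varphi(\omega)$ and $Sol(\omega)$ be the optimal value and the solution set of the quadratic programming (QP) problem

$$\min\ f(x)=c^Tx+\tfrac12x^TDx\quad\text{subject to}\quad Ax\ge b. \tag{1}$$

We call $\omega$ *stable* if

(i) $Ax^0>b$ for some $x^0$;

(ii) $Sol(D,A,0,0)=\{0\}$, that is, $v^TDv>0$ whenever $Av\ge0$ and $v\ne0$.

N. N. Tam [14, Theorem 4.1] proved that at a stable point, under an additional condition (G),

$$\varphi'(\omega;\omega^0)=\inf_{x\in Sol(\omega)}\ \max_{\lambda\in\Lambda(x,\omega)}\Big[(c^0)^Tx+\tfrac12x^TD^0x+(b^0-A^0x)^T\lambda\Big]. \tag{2}$$

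Here $\omega^0=(D^0,A^0,c^0,b^0)$, and $\Lambda(x,\omega)$ is the set of Lagrange multipliers. For QP problems this extends results of A. Auslender and R. Cominetti [4] and of L. I. Minchenko and P. P. Sakolchik [12]. Other regularity properties were obtained by D. Klatte [8] and, for fixed $D$ and $A$, by M. Nouiehed, J.-S. Pang and M. Razaviyayn [13].

One may try to strengthen Tam's theorem by replacing rays with curves, by passing to higher orders, or by comparing expansions along different curves. The best possible outcome would be a list of properties that characterizes optimal value functions. With one parameter such a list exists for games: G. Ashkenazi-Golan, E. Solan and A. Zseleva [3] showed that the values of matrix games with polynomial entries are exactly the continuous piecewise rational functions. This is the closest earlier result known to us. Other classes of functions of several variables can be recognized on curves, for instance smooth functions [6] and continuous rational functions [9].

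We show that no such list exists for stable QP problems with polynomial data and four parameters. Nor is it enough to replace curves by sets of any fixed dimension $d$. Theorem 4.1 gives an explicit function of $2d+2$ parameters which is not an optimal value function of this kind, although it coincides with one on every semialgebraic set of dimension at most $d$. It therefore satisfies every necessary condition that involves only the values on such a set.

We use the following notation. Put $Q_k=[0,1]^k$, and let $\mathbf 1$ be a vector of ones. A function is *piecewise rational* if at each point it equals one of finitely many fixed rational functions defined there. The value of a matrix $M$ is $\operatorname{val}M=\min_\xi\max_\eta\eta^TM\xi$, where $\xi,\eta$ are probability vectors. Such vectors are *optimal*, and $g$ is the value, if

$$M\xi\le g\mathbf 1,\qquad \eta^TM\ge g\mathbf 1^T.$$

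A function is *representable* on a bounded set $X\subset R^k$ if it coincides on $X$ with $\operatorname{val}M(p)$, where

$$M(p)=M_0+p_1M_1+\dots+p_kM_k \tag{3}$$

for some real matrices $M_l$. Note that $\operatorname{val}M(p)$ is Lipschitz on all of $R^k$. We refer to [5] for semialgebraic dimension, the curve selection lemma and the Tarski–Seidenberg transfer principle.

Section 2 reduces the question to representability. Section 3 introduces a condition (S), under which the values of a representable function on a surface determine the limit of its transversal derivative. Section 4 contains the construction and its consequences for directional differentiability.

## 2. Lemmas

The lemmas of this section are auxiliary, and we claim no novelty for them. For one parameter, closure properties like those of Lemma 2.1 follow from [3]. The operation in part (c) is the one that defines Arf rings [1], [10].

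**Lemma 2.1.** *On a bounded set $X$ the following hold.*

(a) *If all entries of a matrix $F(p)$ are representable, so is $\operatorname{val}F(p)$.*

(b) *Polynomials are representable. So are linear combinations, products, maxima and minima of finitely many representable functions.*

(c) *If $g_1,g_2,h$ are representable, $h>0$, and $|g_1|,|g_2|\le Kh$ for a constant $K$, then $g_1g_2/h$ is representable.*

*Proof.* Let $F_{ij}=\operatorname{val}M^{ij}$. Consider the game in which one player chooses $i$ and a row of every $M^{i'j'}$, while the other chooses $j$ and a column of every $M^{i'j'}$. The payoff is the selected entry of $M^{ij}$. Either player guarantees $\operatorname{val}F$ by making all choices independently and optimally. This proves (a).

Matrices $F$ with one column or one row give maxima and minima. The game with entries $M_{ij}+M'_{i'j'}$ has value $\operatorname{val}M+\operatorname{val}M'$. Also, $\operatorname{val}$ is positively homogeneous and $\operatorname{val}(-M^T)=-\operatorname{val}M$. This gives linear combinations.

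If $g$ is representable and $|g|\le Kh$, then for $K'>K$

$$\operatorname{val}\begin{bmatrix}K'h+g&0\\0&K'h-g\end{bmatrix}=\frac{K'h}{2}-\frac{g^2}{2K'h}.$$

Hence $g^2/h$ is representable, and (c) follows by polarization. Taking $h=1$ gives products, and therefore polynomials. □

In particular, a polynomial substitution of the parameters preserves representability. Part (b) of the next lemma is in the spirit of Gaddum's reduction of copositivity to matrix games [7].

**Lemma 2.2.** (a) *If $g$ is representable on $X\subset Q_k$, there is an affine family $\omega(p)$ of linear programs, stable for all $p\in Q_k$, with $\varphi(\omega(p))=g(p)$ on $X$.*

(b) *If $\bar\omega$ is stable, then $\varphi$ is representable on a neighborhood of $\bar\omega$.*

*Proof.* (a) Let $K$ exceed the absolute values of all entries of $M(p)$ on $Q_k$. Consider the program

$$\min\ v\quad\text{subject to}\quad \xi\ge0,\quad M(p)\xi\le v\mathbf 1,\quad v\le K, \tag{4}$$

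in which the last component of $\xi$ is eliminated by $\mathbf 1^T\xi=1$. It has a Slater point and a bounded feasible set, and its optimal value is $\operatorname{val}M(p)$.

(b) On a small bounded neighborhood of $\bar\omega$ we have $Ax^0-b\ge\delta\mathbf 1$, with $x^0$ and $\delta>0$ fixed. After shrinking this neighborhood, the sets $\{x:Ax\ge b,\ f(x)\le f(x^0)\}$ all lie in one cube $P$. Otherwise, normalizing an unbounded sequence would give $v\neq0$ with $\bar Av\ge0$ and $v^T\bar Dv\le0$. Thus $\emptyset\ne Sol(\omega)\subset P$.

For $x\in Sol(\omega)$ and $\lambda\in\Lambda(x,\omega)$ we have

$$\delta\,\mathbf 1^T\lambda\le\lambda^T(Ax^0-b)=(Dx+c)^T(x^0-x).$$

So the components of all these multipliers are bounded by one constant $K$.

For a set $I$ of constraint indices, let $P_I$ be the polytope of pairs $(x,\lambda)$ with $x\in P$, $0\le\lambda\le K\mathbf 1$, and $\lambda_i=0$ for $i\notin I$. Let $r_I(x,\lambda,\omega)$ be the largest of the numbers

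$$\|Dx+c-A^T\lambda\|_\infty,\qquad (b-Ax)_i\ \ (\text{all } i),\qquad (Ax-b)_i\ \ (i\in I).$$

The point $(\delta x+r_Ix^0)/(\delta+r_I)$ is feasible. Hence $f(x)\ge\varphi(\omega)-K_1r_I$ on $P_I$, with $K_1$ independent of $\omega$. Moreover,

$$f(x)-\tfrac12(c^Tx+b^T\lambda)=\tfrac12x^T(Dx+c-A^T\lambda)+\tfrac12\lambda^T(Ax-b)\le K_2r_I$$

with a uniform constant $K_2$. Since $r_I=0$ at a solution, taken with a multiplier and its active set, we obtain

$$\varphi(\omega)=\min_I\ \min_{(x,\lambda)\in P_I}\Big[\tfrac12(c^Tx+b^T\lambda)+(K_1+K_2)r_I\Big].$$

The bracket is a maximum of finitely many functions, each affine in $(x,\lambda)$ and in $\omega$ separately. The inner minimum is thus the value of a game whose rows are these functions and whose columns are the vertices of $P_I$. It remains to apply Lemma 2.1(b). □

For $q\in Q_k$, define the difference quotient

$$T_qg(s,u)=\frac{g((1-s)q+su)-g(q)}{s},\qquad 0<s\le1,\quad u\in Q_k.$$

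**Lemma 2.3.** *If $g$ is representable on $Q_k$, then $T_qg$ is representable on $(0,1]\times Q_k$.*

*Proof.* We may assume that $g=\operatorname{val}M$ and $g(q)=0$. Let $K$ bound the absolute values of the entries of $M(u)-M(q)$. If $\xi$ is optimal for $M((1-s)q+su)$, then $(\xi,s)$ belongs to the fixed polytope

$$\{(\xi,s):\ \xi\ge0,\ \mathbf 1^T\xi=1,\ 0\le s\le1,\ M(q)\xi\le2Ks\mathbf 1\}.$$

Choose $s_0>0$ such that the last coordinate of each vertex is either $0$ or at least $s_0$. In a convex combination of vertices representing $(\xi,s)$, those of the second kind have total weight at most $\theta=\min\{1,s/s_0\}$. Hence $\xi$ lies in the convex hull of the vectors $(1-\theta)\bar\xi+\theta e_j$, where $\bar\xi$ is an extreme optimal strategy of $M(q)$ and $e_j$ is a pure strategy. For $s_0$ small enough, the corresponding statement holds for $\eta$ as well.

Restricting both players to these convex hulls does not change the value. As $\bar\eta^TM(q)\bar\xi=0$, every entry of the restricted game has the form $\theta F_1(\theta)+sF_2(\theta,u)$ with polynomials $F_1,F_2$. Divide by $s$ and note that $\theta/s=1/\max\{s,s_0\}$. By Lemma 2.1 the resulting entries are representable, and so is the value. □

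Let $g$ be a function on $(0,1)^k$ that extends continuously to $Q_k$. Then $T_qg$ is a function on $(0,1)^{k+1}$ for every $q\in Q_k$. We say that $g$ has *continuous iterated quotients* if this operation can be repeated indefinitely, with arbitrary base points, and always yields functions that extend continuously to the closed cube.

**Remark 2.1.** By Lemmas 2.2 and 2.3, $\varphi$ has continuous iterated quotients on a small cube about any stable point, whether or not (G) holds. The first step alone gives directional differentiability.

## 3. Condition (S)

Let $\Gamma$ be a divisible ordered abelian group. The Hahn field $\mathbb F$ consists of the formal series $a=\sum_{\gamma\in\Gamma}a_\gamma\tau^\gamma$ with real coefficients and well-ordered support. The sign of a nonzero series is that of its first nonzero coefficient. This field is real closed [2, Chapter 3]. A series is *bounded* if it has no negative exponents, which is the case for every series lying between two real numbers.

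Fix positive elements $v_1,\dots,v_{k-1},\zeta$ of $\Gamma$. We say that they satisfy condition (S) if the following holds:

*There is a set $C\subset[0,\zeta]$ with $0\in C$ and $\zeta\notin C$ such that, for each $l<k$ and each $\gamma\ge0$ with $\gamma+v_l\le\zeta$, we have $\gamma\in C$ if and only if $\gamma+v_l\in C$.*

In other words, one cannot walk from $0$ to $\zeta$ by steps $\pm v_l$ without leaving $[0,\zeta]$.

We write $a\equiv a'$ if all exponents of $a-a'$ exceed $\zeta$. Multiplication by a bounded series preserves this relation.

**Theorem 3.1.** *Assume* (S). *Let $p\in\mathbb F^k$ satisfy $p_l\equiv\tau^{v_l}$ for $l<k$ and $p_k\equiv\tau^\zeta$. Let $\xi,\eta$ be optimal strategies over $\mathbb F$ for the matrix* (3), *with value $g$. Then their constant terms satisfy*

$$\eta_0^TM_k\xi_0=g_\zeta .$$

*Proof.* Delete the rows and columns that are played with probability zero. Complementary slackness then gives

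$$M(p)\xi=g\mathbf 1,\qquad\eta^TM(p)=g\mathbf 1^T,$$

and all series occurring here are bounded. For a bounded series $a$, put $a^C=\sum_{\gamma\in C}a_\gamma\tau^\gamma$. By (S),

$$(p_la)^C\equiv p_la^C\quad(l<k),\qquad (p_ka)^C=0,\qquad p_ka^C\equiv a_0\tau^\zeta .$$

Applying these rules to the components of $\xi$, we get

$$M(p)\xi^C\equiv(M(p)\xi)^C+\tau^\zeta M_k\xi_0=g^C\mathbf 1+\tau^\zeta M_k\xi_0 .$$

Since $0\in C$, we also have $\mathbf 1^T\xi^C=1$. Multiplication by $\eta^T$ therefore yields

$$g\equiv g^C+\tau^\zeta\,\eta_0^TM_k\xi_0 .$$

As $\zeta\notin C$, comparing the coefficients of $\tau^\zeta$ proves the assertion. □

**Remark 3.1.** For program (4), perturbed in the direction of $p_k$, the bracket in (2) is $\eta^TM_k\xi$. Theorem 3.1 thus restricts the behavior of (2) as the base point moves along a monomial surface.

We shall use (S) in the following situation. Let $N\ge2$, and order $\Gamma=\mathbb Q^N$ by the sign of the last nonzero coordinate. Denote the unit vectors by $e_1,\dots,e_N$.

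**Proposition 3.1.** *Let $\zeta=4(e_1+\dots+e_N)+\frac12e_1$. Then* (S) *holds for the $2N-1$ steps*

$$e_i\quad(1\le i\le N),\qquad \zeta-\tfrac13e_i\quad(2\le i\le N).$$

*Proof.* All the steps lie in $\Gamma_0=\frac12\mathbb Z\times(\frac13\mathbb Z)^{N-1}$, so they preserve both $\Gamma_0$ and its complement. Let $C$ consist of those $\gamma\in\Gamma_0\cap[0,\zeta]$ for which the integer

$$\chi(\gamma)=2\gamma_1+\#\{i\ge2:\gamma_i\notin\mathbb Z\}$$

is even. Then $0\in C$, and $\zeta\notin C$ because $\chi(\zeta)=9$. A step $e_i$ preserves the parity of $\chi$.

Suppose that $\gamma\in\Gamma_0$, $\gamma\ge0$ and $\gamma+\zeta-\frac13e_i\le\zeta$. Then $0\le\gamma\le\frac13e_i$, which forces $\gamma_i\in\{0,\frac13\}$. The step changes the $i$-th coordinate from $0$ to $\frac{11}3$, or from $\frac13$ to $4$. The other coordinates with index at least $2$ change by an integer. So the second term of $\chi$ changes by $\pm1$, while the first changes by $9$. The parity is again preserved. □

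## 4. Optimal value functions on sets of bounded dimension

Fix $d\ge1$, and put $N=d+1$ and $k=2N$. Write the points of $Q_k$ as $p=(t_1,\dots,t_N,y_2,\dots,y_N,z)$, and set

$$\rho=(t_1\cdots t_N)^4,\qquad \mu=t_1\rho^2 .$$

Let $B(p)$ be the minimum of the polynomials

$$t_N,\qquad 2\mu-z^2,\qquad 2z^2-\mu,$$

$$t_{i-1}^{15}-t_i,\qquad 2z^3-t_iy_i^3,\qquad 2t_iy_i^3-z^3\qquad(2\le i\le N).$$

Define $\psi(p)=0$ for $z=0$, and

$$\psi(p)=\max\Big\{0,\ \min\Big\{B(p),\ z-\frac{\mu}{z}\Big\}\Big\}\qquad\text{for } z>0. \tag{5}$$

This function is semialgebraic and piecewise rational. It is also Lipschitz. Indeed, $0\le\psi\le z$, and where $z^2\ge\mu$ the partial derivatives of $z-\mu/z$ are at most $9$ in absolute value.

**Theorem 4.1.** *The function* (5) *of $k=2d+2$ parameters has the following properties.*

(a) *For every semialgebraic set $X\subset Q_k$ of dimension at most $d$, there is an affine family $\omega(p)$ of linear programs, stable for all $p\in Q_k$, such that $\varphi(\omega(p))=\psi(p)$ on $X$.*

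(b) *There is a semialgebraic set $\Sigma\subset Q_k$ of dimension $d+1$, with $0$ in its closure, for which the following holds. No polynomial family $\omega(p)$ of problems* (1), *of any size and with $\omega(0)$ stable, satisfies $\varphi(\omega(p))=\psi(p)$ for all $p\in\Sigma$ near $0$.*

*Proof.* 1) Let $S=\{p\in Q_k:B(p)>0\}$. On $S$ all coordinates are positive, $\psi\le t_N\le\dots\le t_1$, and

$$t_i<t_{i-1}^{15},\qquad \tfrac12\mu<z^2<2\mu,\qquad \tfrac12z^3<t_iy_i^3<2z^3. \tag{6}$$

Fix an integer $L\ge1$. Let $\mathcal W$ be the finite family consisting of $W_0=2Lt_1-1$ and the functions

$$W_{ij}=\min\{2t_{i-1}^{3j}-t_i,\ 2t_i-t_{i-1}^{3j+3}\},\qquad 2\le i\le N,\quad 0\le j<L.$$

We claim that, for every $W\in\mathcal W$, the function $\mu/z$ is representable on $S_W=\{p\in S:W(p)>0\}$. Write $g\lesssim h$ if $g/h$ is bounded on $S_W$, and $g\asymp h$ if also $h\lesssim g$.

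If $W=W_0$, then $\rho\lesssim z$. So $\mu/z=\rho\cdot(t_1\rho)/z$ is representable by Lemma 2.1(c).

Now let $W=W_{ij}$, and put $\alpha=t_{i-1}$ and $\beta=\alpha^j$. From $W>0$ and (6) we get

$$(\alpha\beta)^3\lesssim t_i\lesssim\beta^3,\qquad y_i\asymp\rho\,t_1^{1/2}t_i^{-1/3}. \tag{7}$$

Both $r=\rho/(t_1\alpha^3)$ and $r'=\rho/(\alpha t_i)$ are monomials with nonnegative exponents and are divisible by $t_i$. Hence $r,r'\le t_i$. By (7) and Lemma 2.1, the functions

$$u_1=\frac{r't_i}{\beta}=\frac{\rho}{\alpha\beta},\qquad u_2=t_1\alpha u_1=\frac{t_1\rho}{\beta},\qquad u_3=\frac{rt_i}{\beta^3},\qquad u_4=\frac{r(\alpha\beta)^3}{t_i}$$

are representable on $S_W$. Using (7), $\alpha\le t_1$ and $t_i\le\alpha^{15}$, we find

$$u_2\lesssim y_i\lesssim u_1,\qquad u_3,u_4\lesssim r\le\rho\alpha^{-4}\lesssim y_i .$$

We may therefore apply Lemma 2.1(c) three times in succession to each of $u_3$ and $u_4$. This shows that

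$$w=u_3\Big(\frac{y_i}{u_1}\Big)^3=\frac{t_iy_i^3}{\mu},\qquad w'=u_4\Big(\frac{u_2}{y_i}\Big)^3=\frac{\mu^2}{t_iy_i^3}$$

are representable on $S_W$. By (6), $w\asymp z\asymp w'$. Hence $\mu/z=ww'/z$ is representable, as claimed.

2) For each $W\in\mathcal W$, choose a representable function $G_W$ on $Q_k$ that equals $z-\mu/z$ on $S_W$. Then

$$\max\{0,\min\{B,W,G_W\}\}=\min\{\psi,\max\{0,W\}\}$$

on $Q_k$, because the two sides agree on $S_W$ and vanish elsewhere. Let $\psi_L$ be the maximum of these functions over $\mathcal W$. It is representable, and $0\le\psi_L\le\psi$. Put

$$H_L=\{t\in(0,1]^N:\ t_1<1/L,\ \ t_i<t_{i-1}^{3L}\ \ (2\le i\le N)\}.$$

Suppose that $p\in S$ and $t\notin H_L$. Then either $W_0\ge1$, or $t_{i-1}^{3j+3}\le t_i\le t_{i-1}^{3j}$ for some $i\ge2$ and $0\le j<L$, in which case $W_{ij}\ge t_i$. In both cases some $W(p)$ is at least $\psi(p)$. As $\psi$ vanishes outside $S$, it follows that

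$$\psi_L(p)=\psi(p)\quad\text{whenever } t\notin H_L. \tag{8}$$

Let $X$ be as in (a). Its projection to the $t$-space has dimension less than $N$, so it lies in the zero set of a nonzero polynomial $F(t)$. Let $\gamma$ be the least exponent of $F$ in the order of Proposition 3.1, and take $3L>\deg F$.

For any other exponent $\gamma'$ of $F$, the last nonzero coordinate of $\gamma'-\gamma$, say the $i$-th, is at least $1$. If $i=1$, then $t^{\gamma'-\gamma}\le t_1<1/L$ on $H_L$. If $i>1$, then on $H_L$

$$t^{\gamma'-\gamma}\le t_i\,t_{i-1}^{-\deg F}\le t_{i-1}<1/L.$$

For large $L$, the term with exponent $\gamma$ therefore dominates the sum of all the others, and $F$ has no zero in $H_L$. By (8), $\psi=\psi_L$ on $X$. Assertion (a) now follows from Lemma 2.2(a).

3) Let $U$ be the set of all $t$ with $0<t_1\le\frac12$ and $0<t_i\le t_{i-1}^{16}$ for $i\ge2$. For $t\in U$, put $\sigma=\sqrt\mu$ and

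$$p(t,s)=(t,\ \sigma t_2^{-1/3},\dots,\sigma t_N^{-1/3},\ \sigma+s),\qquad 0\le s\le\sigma^4 .$$

All coordinates of $p(t,s)$ lie in $(0,t_1]$. Define

$$\Sigma=\{p(t,0):t\in U\}\cup\{p(t,\sigma^4):t\in U\}.$$

This set is semialgebraic, has dimension $N=d+1$, and has $0$ in its closure.

On $U$ we have $\sigma\le\frac1{16}$ and $t_{i-1}^{15}-t_i\ge t_i\ge\sigma$. Inspecting the polynomials that define $B$, we find $B\ge\sigma^3/2\ge\sigma^4$ at $p(t,\sigma^4)$. At the same point, $z-\mu/z=(z-\sigma)(z+\sigma)/z\ge\sigma^4$. Thus

$$\psi(p(t,0))=0,\qquad\psi(p(t,\sigma^4))\ge\sigma^4. \tag{9}$$

Suppose that (b) fails for this $\Sigma$. By Lemmas 2.2(b) and 2.1, there are a matrix (3) and $\varepsilon>0$ such that $\psi=\operatorname{val}M$ at all points of $\Sigma$ with $t_1<\varepsilon$. Let $K$ bound the absolute values of the entries of $M_k$.

Fix $t\in U$ with $t_1<\varepsilon$. The function $g(s)=\operatorname{val}M(p(t,s))$ is $K$-Lipschitz. By (9), there is $s\in(0,\sigma^4)$ with $g'(s)\ge1$. If $\xi$ is optimal at $s$ and $\eta'$ is optimal at $s'>s$, then

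$$g(s')\le\eta'^TM(p(t,s'))\xi\le g(s)+(s'-s)\,\eta'^TM_k\xi .$$

Let $s'\downarrow s$, and take a cluster point $\eta$ of $\eta'$. It is optimal at $s$. We have proved the following statement:

*For every $t\in U$ with $t_1<\varepsilon$, there are $s\in[0,\sigma^4]$ and optimal strategies $\xi,\eta$ of $M(p(t,s))$, with value $g$, such that*

$$|g|\le K\sigma^4,\qquad\eta^TM_k\xi\ge1. \tag{10}$$

This is a first-order statement about ordered fields, with real parameters. By the transfer principle it also holds in the real closed field $\mathbb F$, with $\Gamma=\mathbb Q^N$ ordered as in Proposition 3.1.

Apply it to $t_i=\tau^{e_i}$. This point satisfies the inequalities defining $U$, and $t_1<\varepsilon$. We have

$$\sigma=\tau^\zeta,\qquad y_i=\tau^{\zeta-e_i/3},\qquad z=\sigma+s\equiv\tau^\zeta .$$

By Proposition 3.1 and Theorem 3.1, $\eta_0^TM_k\xi_0=g_\zeta$. But (10) gives $g_\zeta=0$ and $\eta_0^TM_k\xi_0\ge1$. This contradiction proves (b). It also shows that $\psi$ is not representable on $Q_k$. □

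The next example shows how Theorem 4.1 differs from a simple failure of the one-parameter description in [3].

**Example 4.1.** The function $\max\{0,z-t^3/z\}$ on $Q_2$, set to $0$ for $z=0$, is Lipschitz and piecewise rational. Condition (S) holds for $\Gamma=\mathbb Q$, $v_1=2$, $\zeta=3$ and $C=\{0,2\}$. The argument of part 3), with $\sigma=t^{3/2}$, shows that this function is not representable. Here the obstruction is already visible on the union of the curves $z=\sigma$ and $z=\sigma+\sigma^4$. For $\psi$, no finite union of semialgebraic curves reveals an obstruction.

We next show that $\psi$ has the strengthened form of directional differentiability noted for $\varphi$ in Remark 2.1.

**Proposition 4.1.** *The function $\psi$ has continuous iterated quotients. In particular, there is a Lipschitz, piecewise rational function on $Q_4$ with continuous iterated quotients which is not the optimal value of any polynomial family of stable QP problems.*

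*Proof.* Say that a function on an open unit cube has property (P) if it is semialgebraic and is representable on every semialgebraic subset of dimension at most one. Part 2) above shows that $\psi$ has (P). It suffices to prove that any $g$ with (P) extends continuously to the closed cube, and that each $T_qg$ again has (P).

Fix $q$ in the closed cube. Let $o$ be the center, and put $J=\{(1-s)q+so:0<s<1\}$. Since $g$ is representable on $J$, it has a limit $\ell$ along $J$ as $s\downarrow0$.

Suppose that $g$ does not tend to $\ell$ at $q$. The curve selection lemma then gives $\delta>0$ and a semialgebraic arc tending to $q$ on which $|g-\ell|>\delta$. On the union of this arc and $J$, the function $g$ agrees with a game value, which is continuous at $q$. This is a contradiction. Hence $g$ has a limit at every point of the closed cube and extends continuously.

Now let $Y$ be a semialgebraic set of dimension at most one in the open cube of the variables $(s,u)$. Let $X$ be the union of $J$ and the image of $Y$ under $(s,u)\mapsto(1-s)q+su$. By (P), $g$ agrees on $X$ with a game value $G$, and $G(q)=g(q)$ by continuity. Thus $T_qg=T_qG$ on $Y$, and Lemma 2.3 applies.

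The last assertion is the case $d=1$ of Theorem 4.1(b). □

The same limitation holds for the derivative (2), regarded as a function of the direction. On the cone $\mathcal K=\{(h_0,h):h_0>0,\ h/h_0\in Q_k\}\subset R^{2d+3}$, put $\Psi(h_0,h)=h_0\psi(h/h_0)$.

**Proposition 4.2.** *For every semialgebraic cone $Y\subset\mathcal K$ of dimension at most $d+1$, there are a stable linear program $\bar\omega$ and a linear map $E$ into the space of data such that*

$$\varphi'(\bar\omega;E(h_0,h))=\Psi(h_0,h) \tag{11}$$

*on $Y$, the derivative being given by* (2). *There is no stable QP problem $\bar\omega$ with a linear map $E$ for which* (11) *holds on all of $\mathcal K$.*

*Proof.* The section of $Y$ by $h_0=1$ has dimension at most $d$, so $\psi=\operatorname{val}M$ on it for some matrix (3). Let $\bar\omega$ be program (4) for the zero matrix, with $K=1$. Let $E(h_0,h)$ be the change of data produced by the matrix $h_0M_0+\sum_{l\ge1}h_lM_l$. Positive homogeneity of the value gives (11). Since $D=0$, condition (G) holds by [14, Remark 3.1], so (2) is valid.

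Suppose now that (11) holds on $\mathcal K$. For small $\varepsilon>0$, the function $g(h_0,h)=\varphi(\bar\omega+\varepsilon E(h_0,h))$ is representable on $Q_{k+1}$ by Lemma 2.2(b). By Lemma 2.3, $T_0g$ is the value of a game with entries affine in $(s,u)$. Put $u=(1,p)$ and let $s\downarrow0$. It follows that $\varepsilon\psi$ is representable on $Q_k$, contrary to part 3) of the proof of Theorem 4.1. □

Theorem 4.1 shows that, for every $d\ge1$, testing on sets of dimension $d+1$ is strictly stronger than testing on sets of dimension $d$ when there are $2d+2$ parameters. We do not claim that this number of parameters is the least possible.
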